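# Spectral splinets – sparse approximate diagonalization of two positive definite band matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splinet algorithm of Liu, Nassar and Podgórski turns a positive definite $d\times d$ band matrix into the identity by a change of basis in which only $O(\log d)$ supports overlap. We ask whether a sparse change of basis can treat a second positive definite band matrix, such as a roughness penalty, at the same time. Both matrices are to become diagonal up to a factor $1+\varepsilon$ in the sense of quadratic forms. For fixed bandwidth and fixed $\varepsilon$, we show that the worst-case overlap has exact order $R\log(1+d/R)$. Here $R=\min\{d,1+\log_2\kappa\}$, and $\kappa$ bounds the condition number of the pair. The lower bound holds already for tridiagonal pairs, and for the average number of non-zero entries in a row. The first matrix can be made exactly the identity at the cost of an additional factor $O(\log\log\log d)$. When $\kappa$ is a power of $d$, the order is $\log^2 d$. This order is needed, for a suitable second matrix with polynomial $\kappa$, even if the first is the Gram matrix of the $B$-splines of a fixed degree $k\ge2$ on any given knots.

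**keywords:** $B$-splines, splinets, band matrices, simultaneous diagonalization, Demmler–Reinsch basis.

**AMS:** 65D07, 65F15, 65F25, 65F50

## 1 Introduction

A spline space usually carries two quadratic forms, the squared norm and a roughness penalty. In the $B$-spline basis they are given by band matrices $H$ and $K$. Liu, Nassar and Podgórski [16] constructed the *splinet*, an orthonormal basis whose total support is logarithmic in the dimension $d$. Their method applies to any positive definite band matrix $H$ and yields a sparse $P$ with $P^\top HP=I$. It is a form of nested dissection [10], and it is developed further in [13]. The second matrix plays no role in it.

The Demmler–Reinsch basis [6] diagonalizes both forms, but its elements typically extend over the whole domain. It is natural to ask how much of the locality of a splinet survives if the second form is diagonalized only approximately. We look for a sparse $P$ and a positive diagonal $\Lambda$ such that
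$$
\frac{I}{1+\varepsilon}\preceq P^\top HP\preceq(1+\varepsilon)I,\qquad
\frac{\Lambda}{1+\varepsilon}\preceq P^\top KP\preceq(1+\varepsilon)\Lambda. \tag{1}
$$
Such a $P$ nearly diagonalizes $H+\lambda K$ for all smoothing parameters $\lambda\ge0$ at once.

Our main result determines the cost of (1). Let $\kappa$ bound the ratio of the extreme eigenvalues of $H^{-1}K$, and put
$$
R=\min\{d,\,1+\log_2\kappa\},\qquad \Phi=R\log_2(1+d/R). \tag{2}
$$
For fixed bandwidth and $\varepsilon$, every positive definite pair admits a $P$ whose columns live on intervals that overlap at most $O(\Phi)$ times. Some tridiagonal pairs require a constant times $d\Phi$ non-zero entries. So in the worst case each octave of the spectrum costs one splinet. The quantity $\Phi$ runs from $\log d$ for bounded $\kappa$, through $\log^2d$ for polynomial $\kappa$, to $d$ for exponential $\kappa$. If $P^\top HP=I$ is required exactly, our upper bound is larger by a factor $O(\log\log\log d)$, which we have not been able to remove.

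We have not found this question in the literature, but three lines of work are close to it.

* Wavelet methods give norm equivalences like (1), with constants in place of $1+\varepsilon$, under approximation and inverse inequalities [4, 17]. We assume no such inequalities.
* Results on almost commuting matrices give localized approximate eigenvectors of one band matrix, with an *absolute* error $\delta\|K\|$ [5, 12, 18]. Obtaining (1) in this way needs $\delta$ of order $\varepsilon/\kappa$, and the bounds on the supports are then at best polynomial in $\kappa$.
* Divide and conquer methods [3, 11] and low-rank approximations of spectral projectors [14] treat the true eigenspaces efficiently, but they do not make the basis sparse.

Section 2 fixes the notation. Section 3 gives an elementary algorithm with explicit constants, which misses the optimal order by a logarithm. The optimal construction is in Section 4. Section 5 contains the lower bounds and the consequences for splines. The proofs are collected in Section 6.

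## 2 Basics on band matrices

### 2.1 Diagonalizers and their overlap

All matrices are real, $d\ge2$, and $\|\cdot\|$ is the Euclidean norm or its operator norm. A matrix is *$k$-banded* if its $(i,j)$ entry vanishes for $|i-j|>k$. Throughout, $H$ and $K$ are symmetric and positive definite, and $k\ge1$. The pair has *condition number at most $\kappa$* if $H\preceq K\preceq\kappa H$ after $K$ is multiplied by a positive constant. We assume this scaling in the constructions.

**Definition 1.** A $d\times d$ matrix $P$ that satisfies (1) is an *$\varepsilon$-diagonalizer* of $(H,K)$. It is *orthonormal* if $P^\top HP=I$. For each column of $P$, take the smallest interval of indices that contains its non-zero entries. The *overlap* of $P$ is the largest number of these intervals with a common index.

Let $B_1,\dots,B_d$ be the $B$-splines of degree $k$ on $[0,1]$ with simple knots and zero boundary conditions, as in [16]. The columns of $P$ define splines $f_i=\sum_jP_{ji}B_j$. Their *total support* is the sum of the measures of their supports.

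Each knot interval carries at most $k+1$ of the $B_j$. Hence the total support is at most $k+1$ times the overlap. Conversely, $P_{ji}\ne0$ forces $f_i\not\equiv0$ on the first knot interval of $B_j$, by local linear independence. For equally spaced knots, the total support is therefore at least the number of non-zero entries of $P$ divided by $d+k$.

### 2.2 Ranks of cuts

Band structure is lost under inversion, so we use the weaker notion of quasiseparability [9]. Let $Q_x$ be the projection on the first $x$ coordinates, and let $\Pi_E$ be the orthogonal projection on a subspace $E$. Define
$$
\rho(X)=\max_x\operatorname{rank}(XQ_x-Q_xX),\qquad
\rho(E)=\max_x\operatorname{codim}_E\{v\in E:Q_xv\in E\}.
$$
A $k$-banded matrix has $\rho\le2k$. For a symmetric matrix, $\rho$ is twice the largest rank of a block with rows after a cut and columns before it.

**Proposition 1.** *For matrices $X,Y$ and subspaces $E,F$:*

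1. *$\rho(X+Y)$ and $\rho(XY)$ are at most $\rho(X)+\rho(Y)$. Moreover, $\rho(X^\top)=\rho(X)$, and $\rho(X^{-1})=\rho(X)$ if $X$ is invertible.*
2. *$\rho(E+F)$ and $\rho(E\cap F)$ are at most $\rho(E)+\rho(F)$. Moreover, $\rho(E^\perp)=\rho(E)$.*
3. *$\rho(XE)\le\rho(X)+\rho(E)$, $\rho(\ker X)\le\rho(X)$ and $\rho(\Pi_E)\le2\rho(E)$.*

## 3 A simple simultaneous diagonalization

### 3.1 Dyadic structures

We use the net of supports of a splinet, stopped at size about $R$. The root is $\{1,\dots,d\}$. A node $\mathcal I$ with more than $k+R$ indices is split into a left child $\mathcal I'$, a separator of $k$ indices, and a right child $\mathcal I''$. The two children are made as equal in length as possible. The number $N$ of levels satisfies
$$
N\le2+\log_2(d/R)\le2\log_2(1+d/R). \tag{3}
$$
Write $\mathbb R^{\mathcal I}$ for the vectors that vanish outside $\mathcal I$. Two nodes are either nested or separated by at least $k$ indices. In the second case their spaces are orthogonal for every $k$-banded form.

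### 3.2 Rounding and deflation

An eigenvalue of high multiplicity inside a node has many eigenvectors that do not interact with the outside. This is the deflation of [3]. We create high multiplicities by rounding.

**Algorithm 1.** Put $A=K$ and $q=(1+\varepsilon)^{1/N}$. Go through the levels from the deepest one to the root. At each node $\mathcal I$, do the following.

> **Step 1.** Let $V$ be the $H$-orthogonal complement, in $\mathbb R^{\mathcal I}$, of the vectors already output at nodes inside $\mathcal I$. Find a basis of $V$ with $v_a^\top Hv_b=\delta_{ab}$ and $v_a^\top Av_b=\lambda_a\delta_{ab}$.
>
> **Step 2.** Round each $\lambda_a$ down to an integer power $\tilde\lambda_a$ of $q$. Replace $A$ by
> $$A-\sum_a(\lambda_a-\tilde\lambda_a)\lambda_a^{-2}\,(Av_a)(Av_a)^\top .$$
>
> **Step 3.** For each $\theta$, output an $H$-orthonormal basis of the space of those $v\in\operatorname{span}\{v_a:\tilde\lambda_a=\theta\}$ that satisfy $Av=\theta Hv$.

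For $K=H$ nothing is rounded, and the result is a splinet up to the choice of bases at the nodes.

**Proposition 2.** *Let $(H,K)$ be $k$-banded with condition number at most $\kappa$, and let $0<\varepsilon\le1$. Algorithm 1 returns an orthonormal $\varepsilon$-diagonalizer with overlap at most $5kNg$, where*
$$
g=1+N+N\,\frac{\log\kappa}{\log(1+\varepsilon)}.
$$

The bound contains $N^2$ because rounding errors accumulate over the levels. The next construction avoids this.

## 4 The spectral splinets – structured diagonalization

We first split $\mathbb R^d$ into approximate eigenspaces with small $\rho$. We then build a splinet inside each of them.

### 4.1 The splinet of a subspace

For a subspace $E$, put $E(\mathcal I)=E\cap\mathbb R^{\mathcal I}$. To each leaf, attach an $H$-orthonormal basis of $E(\mathcal I)$. To every other node, attach one of the $H$-orthogonal complement of $E(\mathcal I')\oplus E(\mathcal I'')$ in $E(\mathcal I)$. Together these vectors form an $H$-orthonormal basis of $E$, which we call its *splinet*.

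Let $x$ be the last index of $\mathcal I'$. A vector $v\in E(\mathcal I)$ lies in $E(\mathcal I')\oplus E(\mathcal I'')$ as soon as it vanishes on the separator and $Q_xv\in E$. Hence
$$
\text{a node that is not a leaf carries at most }\rho(E)+k\text{ vectors.} \tag{4}
$$

### 4.2 Approximation with few eigenvalues

Rounding the eigenvalues of a matrix can increase $\rho$ greatly. The key step is that a different perturbation of the same size keeps $\rho$ bounded.

**Proposition 3.** *For every integer $r\ge0$ and every $\delta>0$ there is $C$, independent of the dimension, with the following property. Each symmetric $M$ with $\|M\|\le1$ and $\rho(M)\le2r$ is within distance $\delta$ of a symmetric $\widetilde M$ that has at most $C$ distinct eigenvalues and satisfies $\rho(\widetilde M)\le C$.*

For band matrices this goes back to Davidson and Szarek [5, 18], and our proof is by reduction to that case. In the language of operator algebras it is a real rank zero property [1]. Bounds on the ranks of cuts also occur in recent work on that subject [19], which we do not use.

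### 4.3 Spectral bands

Proposition 3 concerns absolute errors. We obtain relative errors by applying it to resolvents at geometrically spaced points and then taking $s$ steps of subspace iteration. For a positive diagonal $\Lambda$, write
$$
\|Z\|_*=\max_{a\in\{0,\pm1/2\}}\|\Lambda^aZ\Lambda^{-a}\|.
$$

**Proposition 4.** *For every $r$ and $1<q\le2$ there is $C$ with the following property. Let $T$ be symmetric with $I\preceq T\preceq\kappa I$ and $\rho(T)\le r$. Let the integer $s$ satisfy $\sigma:=q^{-s/4}\le1/4$. Then $\mathbb R^d$ is a direct sum of subspaces $E_j$, $j\in\mathbb Z$, with $\rho(E_j)\le Cs$, and at most $3+\log_q\kappa$ of them are non-zero.*

*Moreover, let the columns of $S$ consist of orthonormal bases of the $E_j$. Let $\Lambda$ be diagonal, with entry $q^j$ at the columns taken from $E_j$. Then, for an absolute constant $C_0$,*
$$
\|S^\top S-I\|_*\le C_0\sigma,\qquad
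\|\Lambda^{-1/2}S^\top TS\Lambda^{-1/2}-I\|\le C_0(q-1+\sigma). \tag{5}
$$

### 4.4 The general construction

Let $H=L^\top L$ be the Cholesky factorization, and apply Proposition 4 to $T=L^{-\top}KL^{-1}$. The union of the splinets of the spaces $L^{-1}E_j$ is a *spectral splinet*. One more pass of dyadic orthogonalization makes it exactly orthonormal.

**Proposition 5.** *For every $k$ and $\varepsilon>0$ there is $C$ such that each $k$-banded positive definite pair with condition number at most $\kappa$ has*

1. *an $\varepsilon$-diagonalizer with overlap at most $C\Phi$;*
2. *an orthonormal $\varepsilon$-diagonalizer with overlap at most $C\Phi\,\ln\ln\ln(d+100)$.*

## 5 Efficiency of the spectral splinets

### 5.1 Locality

The following bounds allow supports of any shape and errors of any size.

**Proposition 6.** *There is an absolute constant $c>0$ with the following property. For all $d\ge2$ and $\kappa\ge1$, there is a tridiagonal positive definite pair with condition number at most $\kappa$ such that, for every $\varepsilon>0$, each of its $\varepsilon$-diagonalizers has at least $c(1+\varepsilon)^{-2}d\Phi$ non-zero entries.*

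The number of non-zero entries is at most $d$ times the overlap. So part 1 of Proposition 5 is optimal in the worst case, jointly in $d$ and $\kappa$. For $\kappa=2^d$, some tridiagonal pairs have only dense diagonalizers. The closest lower bound that we know is the order $d\log d$ for orthogonal matrices with a full column [2].

In Proposition 6 both matrices may be ill conditioned. The second logarithm persists when $H$ is as simple as possible.

**Proposition 7.** *Let $d\ge12$, and suppose that $\mu^{-1}D\preceq H\preceq\mu D$ for a positive diagonal $D$. Then there is a $2$-banded positive definite $K$ such that $(H,K)$ has condition number at most $\mu^2d^{10}$ and each $\varepsilon$-diagonalizer has at least*
$$
c\,\mu^{-2}(1+\varepsilon)^{-2}\,d\log^2d
$$
*non-zero entries. The constant $c>0$ is absolute.*

This applies to $H=I$. It also applies to the Gram matrix of the $B$-splines on arbitrary knots, with $\mu$ depending only on $k$, by their $L_2$ stability [7, Chapter 5]. For equally spaced knots and $k\ge2$, some band penalty with polynomial $\kappa$ thus forces a total support of order $\log^2d$.

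### 5.2 Roughness penalties

**Corollary 1.** *Fix $k$, $1\le r\le k$, $a\ge1$ and $\varepsilon>0$. Suppose that the knot spacings are at least $d^{-a}$, and that $w_0,w_1$ are measurable weights with values in $[d^{-a},d^a]$. Then the splines of degree $k$ with zero boundary conditions have a basis that satisfies (1) for the forms $\int f^2w_0$ and $\int(f^{(r)})^2w_1$ and has total support $O(\log^2d)$. They also have such a basis that is orthonormal for the first form and has total support $O(\log^2d\,\ln\ln\ln(d+100))$.*

| Basis | $P^\top HP=I$ | $P^\top KP$ diagonal | Overlap |
|---|---|---|---|
| splinet | exactly | no | $\log d$ |
| Demmler–Reinsch | exactly | exactly | $d$ |
| Algorithm 1 | exactly | within $1+\varepsilon$ | $\log^3d$ |
| Proposition 5, part 2 | exactly | within $1+\varepsilon$ | $\log^2d\,\log\log\log d$ |
| Proposition 5, part 1 | within $1+\varepsilon$ | within $1+\varepsilon$ | $\log^2d$ |

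*Table 1. Orders of the upper bounds for fixed $k$ and $\varepsilon$, when $\kappa$ is at most a fixed power of $d$.*

**Remark 1.** The constant in Proposition 5 comes from a compactness argument, and we do not estimate it. Proposition 2 is the explicit result. The lower bounds concern the worst pair. A particular pair, such as the unweighted one on equally spaced knots, may admit a sparser basis.

---

## Supplementary Materials

## 6 Proofs and auxiliary results

**Proof of Proposition 1.** Write $[X,Q]=XQ-QX$. Part 1 follows from
$$
[XY,Q]=X[Y,Q]+[X,Q]Y,\qquad [X^{-1},Q]=-X^{-1}[X,Q]X^{-1}.
$$
The codimension in the definition of $\rho(E)$ equals the rank of $\Pi_{E^\perp}Q_x\Pi_E$. This gives the claims about $E^\perp$ and $\Pi_E$.

The codimension also equals $\dim(E+Q_xE)-\dim E$. This gives the claim about sums, and the one about intersections follows by taking complements. The claim about $XE$ follows from the inclusion $Q_xXE\subset XQ_xE+\operatorname{range}[X,Q_x]$. Finally, for $v\in\ker X$ we have $XQ_xv=[X,Q_x]v$. ∎

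**Proof of Proposition 2.** Let $\mathcal I^+$ be the node $\mathcal I$ enlarged by $k$ indices on each side. We claim that $A\mathbb R^{\mathcal I}\subset\mathbb R^{\mathcal I^+}$ before and after the update at $\mathcal I$, and that this update is supported in $\mathcal I^+\times\mathcal I^+$. Indeed, each earlier update belongs to a node $\mathcal J$ with either $\mathcal J\subset\mathcal I$ or $\mathcal J^+\cap\mathcal I=\emptyset$, so the claim follows by induction. In particular, updates at disjoint nodes do not influence one another.

The vectors $v_a/\sqrt{\lambda_a}$ of all nodes of one level are orthonormal for the current $A$. By Bessel's inequality, that level replaces $A$ by a matrix between $q^{-1}A$ and $A$. Hence at all times
$$
(1+\varepsilon)^{-1}K\preceq A\preceq K. \tag{6}
$$
After the update, $v_a^\top Av_b=\tilde\lambda_a\delta_{ab}$. So all rounded values lie in $[(1+\varepsilon)^{-1},\kappa]$, and there are at most $g$ distinct ones.

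An output vector $f$ satisfies $Af=\theta Hf$. It is $H$-orthogonal, and therefore $A$-orthogonal, to each later space $V$. So later updates do not change $Af$.

Now take $v$ in the span of the $v_a$ with $\tilde\lambda_a=\theta$. The vector $(A-\theta H)v$ is orthogonal to $V$ and to the earlier outputs inside $\mathcal I$. It therefore vanishes on $\mathcal I$, and it is supported on the at most $2k$ indices of $\mathcal I^+\setminus\mathcal I$. Thus Step 3 leaves at most $2k$ dimensions for each $\theta$, and none at the root.

It follows that $\dim V\le4kg+k$ at a node that is not a leaf. At a leaf, $\dim V\le k+R\le k+g$. Each index lies in at most $N$ nodes, which gives the bound on the overlap. The outputs are an $H$-orthonormal eigenbasis for the final $A$, so (6) gives (1). ∎

The next lemma is the known band case of Proposition 3, see [5, 18]. We include a short proof.

**Lemma 1.** *For every $b$ and $\eta>0$ there is $C$ such that each symmetric $b$-banded $W$ with $\|W\|\le1$ is within $2\eta$ of a symmetric $C$-banded matrix with at most $C$ distinct eigenvalues.*

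*Proof.* We first show that some $n\ge2b$ has the following property. For every such $W$ of size $n$, there is a subspace $F$ that contains the first $b$ coordinate vectors, is orthogonal to the last $b$, and satisfies $\|\Pi_{F^\perp}W\Pi_F\|<\eta$.

Suppose not, and take a counterexample of every size. A subsequence converges entrywise to a symmetric $b$-banded contraction $W_\infty$ on $\ell^2(\mathbb N)$. By the spectral theorem, $W_\infty$ is within $\eta/2$ of a symmetric operator with finite spectrum. For that operator, the smallest invariant subspace $F_\infty$ containing $e_1,\dots,e_b$ has finite dimension.

For large $x$, the space $F=Q_xF_\infty$ contains $e_1,\dots,e_b$ and satisfies $\|\Pi_{F^\perp}W_\infty\Pi_F\|<\eta$. This norm depends continuously on finitely many entries of $W_\infty$. So the inequality holds for late members of the subsequence, a contradiction.

For $W$ of any size, divide the indices into consecutive windows of length $n$ and a shorter remainder. Split the space of the $i$th window as $F_i\oplus F_i'$, with $F_i$ as above. Deleting the couplings between $F_i$ and $F_i'$, for all $i$, changes $W$ by less than $\eta$.

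The result is block diagonal with respect to $F_1$, the spaces $F_i'\oplus F_{i+1}$, and a last space that includes the remainder. Each of these spaces lives on at most $2n$ consecutive indices. Round the eigenvalues of each block to $\eta\mathbb Z$. ∎

**Proof of Proposition 3.** We use induction on $r$. For $r=0$ the matrix is diagonal, and we round its entries. Let $r\ge1$ and fix a small $\eta>0$. Below, "bounded" means bounded in terms of $r$ and $\eta$.

*A partition across which the columns decay.* Let
$$
O_x=\operatorname{span}\{(I-Q_x)Me_y:y\le x\},
$$
so that $\dim O_x\le r$. For $y\ge x$, the map $I-Q_y$ sends $O_x$ into $O_y$. Denote its norm on $O_x$ by $t(x,y)$. Then $t(x,z)\le t(x,y)t(y,z)$ for $x\le y\le z$.

Put $x_0=0$, and let $x_i$ be the least $y>x_{i-1}$ with $t(x_{i-1},y)\le1/2$. The sequence ends at $d$. Partition $M$ into blocks $M_{ij}$ along the intervals $(x_{i-1},x_i]$. For $i>j$,
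$$
\operatorname{rank}M_{ij}\le r,\qquad \|M_{ij}\|\le t(x_j,x_{i-1})\le2^{-(i-j-1)}.
$$
So for a bounded $w$, deleting all blocks with $|i-j|>w$ changes $M$ by at most $\eta$.

*Lowering the rank in a diagonal block.* We claim that $M_{ii}=M_i'+M_i''$ with symmetric summands, where $\rho(M_i')\le2(r-1)$ and $M_i''$ has Frobenius norm at most $3$. This is trivial for a block of size one.

Otherwise, write the interval as $(x,z]$. By the minimality of $z$, there is a unit vector $u\in O_x$ such that $\bar u=(I-Q_{z-1})u$ has norm greater than $1/2$. For $x<y<z$, put
$$
a_y=\langle Me_y,\bar u\rangle/\|\bar u\|^2 .
$$
Then $\sum a_y^2\le4$. Let $M_i''$ be symmetric with zero diagonal and with entries $u_pa_y$ for $x<y<p\le z$. Its Frobenius norm is at most $2\sqrt2$.

Fix a cut $x<y'<z$. For $x<y\le y'$, the vector $(I-Q_{y'})(Me_y-a_yu)$ lies in $O_{y'}$ and is orthogonal to $\bar u$. The space $O_{y'}$ also contains $(I-Q_{y'})u$, which is not orthogonal to $\bar u$. So the former vectors span at most $r-1$ dimensions. Their restrictions to $(y',z]$ are the columns of the block of $M_i'=M_{ii}-M_i''$ at this cut. The claim follows.

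*Reduction to a band matrix.* We have $\|M_i'\|\le4$. By induction, $M_i'$ is within $\eta$ of a symmetric $D_i$ with bounded $\rho$ and boundedly many eigenvalues. Round these eigenvalues to $\eta\mathbb Z$. By Proposition 1, $\rho(D_i)$ stays bounded. Now $D=\bigoplus D_i$ has bounded $\rho$ and boundedly many eigenvalues.

Each $M_i''$ is within $\eta$ of a symmetric matrix of rank at most $9/\eta^2$. Hence $M$ is within $4\eta$ of $D+G$, where $G$ is symmetric, its blocks have bounded rank, and $G_{ij}=0$ for $|i-j|>w$.

Let $U_i$ be the smallest $D_i$-invariant subspace that contains the ranges of all the $G_{ij}$. Its dimension is bounded. The space $U=\bigoplus U_i$ is invariant under $D$ and $G$, and $G$ vanishes on $U^\perp$. Let the columns of $V$ be orthonormal bases of $U_1,U_2,\dots$, in this order. Then $W=V^\top(D+G)V$ has bounded bandwidth and norm at most $2$.

Lemma 1, applied to $W/2$, gives $\widetilde W$ within $4\eta$ of $W$, with bounded bandwidth and boundedly many eigenvalues. Put
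$$
\widetilde M=D+V(\widetilde W-V^\top DV)V^\top .
$$
This matrix acts as $D$ on $U^\perp$ and as $\widetilde W$ on $U$. So it has boundedly many eigenvalues, and it is within $8\eta$ of $M$.

Finally, $\widetilde W-V^\top DV$ has bounded bandwidth. For each $x$ there is $x'$ such that $Q_xV-VQ_{x'}$ has bounded rank, because the cut passes through at most one $U_i$. Hence $\rho(\widetilde M)$ is bounded. Take $\eta\le\delta/8$. ∎

**Lemma 2.** *For every $r$ and $\gamma>1$ there is $C$ with the following property. Let $T$ be positive definite with $\rho(T)\le r$, let $\theta>0$, and let $s\ge1$ be an integer. Then there is a subspace $X$ with $\rho(X)\le C+sr$ such that*
$$
\|T^sx\|\le(\gamma\theta)^s\|x\|\quad(x\in X),\qquad
\|T^{-s}y\|\le(\gamma/\theta)^s\|y\|\quad(y\in X^\perp).
$$

*Proof.* By scaling, let $\theta=1$. Define $\delta$ by $\gamma=(1+2\delta)/(1-2\delta)$. Apply Proposition 3 to $M=(I+T)^{-1}$, for which $\rho(M)\le r$. Let $X_0$ be the sum of the eigenspaces of $\widetilde M$ with eigenvalues above $1/2$. By Proposition 1, $\rho(X_0)$ is bounded in terms of $r$ and $\gamma$.

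For unit vectors $v\in X_0$ and $w\in X_0^\perp$,
$$
\langle Mv,v\rangle\ge\tfrac12-\delta,\qquad \langle(I-M)w,w\rangle\ge\tfrac12-\delta.
$$
The function $h(t)=t/(1+t)$ is concave and increasing, with $M=h(T^{-1})$ and $I-M=h(T)$. Jensen's inequality gives $\langle T^{-1}v,v\rangle\ge1/\gamma$ and $\langle Tw,w\rangle\ge1/\gamma$. A second use of it gives $\|T^{-s}v\|\ge\gamma^{-s}$ and $\|T^sw\|\ge\gamma^{-s}$. Take $X=T^{-s}X_0$, whose orthogonal complement is $T^sX_0^\perp$. ∎

**Proof of Proposition 4.** Let $X_j$ be given by Lemma 2 with $\theta=q^j$ and $\gamma=q^{1/4}$. Put
$$
E_j=X_{j+1}\cap X_j^\perp .
$$
Then $\rho(E_j)\le Cs$, and a unit vector $u\in E_j$ satisfies
$$
\|T^su\|\le q^{s(j+5/4)},\qquad \|T^{-s}u\|\le q^{-s(j-1/4)}. \tag{7}
$$

A unit vector $v\in X_j\cap X_{j+1}^\perp$ would satisfy $1\le\|T^sv\|\,\|T^{-s}v\|\le q^{-s/2}$, which is impossible. Since $E_j=(X_j+X_{j+1}^\perp)^\perp$, it follows that $\dim E_j=\dim X_{j+1}-\dim X_j$. Moreover, $X_j=0$ for $j\le-1$, and $X_j=\mathbb R^d$ for $q^{j-1/4}>\kappa$. So the dimensions add up to $d$, and at most $3+\log_q\kappa$ of them are positive.

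Take unit vectors $u\in E_i$ and $v\in E_j$, with $t=j-i\ge1$. If $t=1$, then $\langle u,v\rangle=0$. If $t\ge2$, then (7) gives
$$
|\langle u,v\rangle|\le\|T^su\|\,\|T^{-s}v\|\le q^{-s(t-3/2)}\le\sigma^t .
$$
In the same way, since $\|T^{1-s}v\|\le\|T^{-s}v\|^{1-1/s}$,
$$
q^{-(i+j)/2}|\langle Tu,v\rangle|\le q^{-(i+j)/2}\|T^su\|\,\|T^{1-s}v\|\le q^{t/2}\sigma^t\le(2\sigma)^t .
$$
Thus, for $t\ge2$, the $t$th block diagonal has norm at most $(2\sigma)^t$ in each of the matrices in (5), including the two weighted versions in $\|\cdot\|_*$. Summing over $t$ proves the first bound in (5). It also shows that $S$ is invertible, because $2\sum_{t\ge2}\sigma^t<1$. So the sum of the $E_j$ is direct.

For the second bound, the three central block diagonals remain. For all $\lambda>0$,
$$
|\lambda-1|\le(q^2-1)+q^2(\lambda/q^2)^s+(q\lambda)^{-s}.
$$
Together with (7), this gives $\|(q^{-j}T-I)u\|\le q^2-1+5\sigma$ for unit vectors $u\in E_j$. Since $E_j\perp E_{j+1}$, the same number bounds each of the three central block diagonals. ∎

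**Proof of Proposition 5.** We may assume $\varepsilon\le1$. The Cholesky factor $L$ is $k$-banded, so $\rho(T)\le6k$. Also $I\preceq T\preceq\kappa I$. Apply Proposition 4 with $q=1+c\varepsilon$ and $\sigma\le c\varepsilon$, where $c$ is a small absolute constant.

Let the columns of $P$ be the splinets of the spaces $L^{-1}E_j$. Then $S=LP$ is as in Proposition 4, and
$$
P^\top HP=S^\top S,\qquad P^\top KP=S^\top TS.
$$
So (5) gives (1).

There are $O(R)$ non-zero spaces $L^{-1}E_j$, and each has $\rho=O(s)$. By (4), a node that is not a leaf carries $O(sR)$ columns. A leaf carries at most $k+R$, since the columns are linearly independent. By (3), the overlap is $O(s\Phi)$. Taking the least admissible $s$ proves part 1.

For part 2, write $P^\top HP=I+Z$. We orthonormalize with the usual fixed-point argument for perturbed Cholesky factors [8]. Group the columns of $P$ by the level of their nodes. Let $\Gamma$ be the map on matrices that keeps the blocks whose row level is deeper than their column level, halves the diagonal blocks, and deletes the rest. For symmetric $Y$ we have $\Gamma(Y)+\Gamma(Y)^\top=Y$.

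Repeated halving of the set of levels writes the strictly triangular part of $Y$ as a sum of $\lceil\log_2N\rceil$ matrices. Each of these is a direct sum of submatrices of $Y$. This is the classical estimate of [15], and it gives $\|\Gamma(Y)\|\le\tau\|Y\|$ with $\tau=2+\log_2N$. Since $\Gamma$ commutes with diagonal scalings, the same bound holds for $\|\cdot\|_*$. That norm is submultiplicative and invariant under transposition.

Choose the least $s$ with $\sigma\le c\varepsilon/\tau^2$. Then $s=O(\ln\ln\ln(d+100))$, and $8\tau^2\|Z\|_*\le1$.

Let $\mathcal A$ be the algebra of matrices whose $(\alpha,\beta)$ entry vanishes unless the node of column $\alpha$ is contained in that of column $\beta$. For $U\in\mathcal A$, both $Z$ and $U^\top U$ have non-zero entries only at pairs of nested nodes. Hence
$$
U\mapsto\Gamma(Z-U^\top U)
$$
maps $\mathcal A$ into itself. It is a contraction of the ball $\|U\|_*\le2\tau\|Z\|_*$ in $\mathcal A$. Its fixed point satisfies $(I+U)^\top(I+U)=I+Z$.

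Put $P'=P(I+U)^{-1}$. Then $P'^\top HP'=I$. Since $(I+U)^{-1}\in\mathcal A$, each column of $P'$ is supported in the node of the corresponding column of $P$. So the overlap is still $O(s\Phi)$. Finally,
$$
\Lambda^{-1/2}P'^\top KP'\Lambda^{-1/2}=G^\top\big(\Lambda^{-1/2}P^\top KP\Lambda^{-1/2}\big)G,
\qquad G=\Lambda^{1/2}(I+U)^{-1}\Lambda^{-1/2}.
$$
Here $\|G-I\|$ is at most an absolute constant times $c\varepsilon$. For small $c$, (5) gives (1) for $P'$. ∎

**Proof of Proposition 6.** Let
$$
m=\min\{\lfloor d/2\rfloor,\,1+\lfloor\log_{16}\kappa\rfloor\},
$$
so that $R/5\le m\le R$. Give the index $i$ the class $j(i)\in\{1,\dots,m\}$ with $j(i)\equiv i\pmod m$. For $v\in\mathbb R^d$, put $v_0=0$ and $x_i=v_i-v_{i-1}$. Define
$$
v^\top Hv=\sum_i4^{-j(i)}x_i^2,\qquad v^\top Kv=\sum_i4^{j(i)}x_i^2 .
$$
The pair is tridiagonal and positive definite, with condition number $16^{m-1}\le\kappa$.

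Let $\Sigma_j$ be the matrix whose columns are the indicators of $\{i,\dots,d\}$, for $i$ in class $j$. We estimate the trace norms $\|\Sigma_j\|_{\rm tr}$ in two ways.

*Lower estimate.* Put $e=\lfloor d/m\rfloor-1\ge d/(3m)$. The matrix $\Sigma_j$ contains the $e\times e$ lower triangular matrix of ones, with each row repeated $m$ times. The singular values of that triangular matrix are
$$
\Big(2\sin\frac{(2l-1)\pi}{4e+2}\Big)^{-1}\ge\frac e{\pi l},\qquad l=1,\dots,e.
$$
Therefore
$$
\sum_j\|\Sigma_j\|_{\rm tr}\ge\frac{d\sqrt m}{3\pi}\ln\Big(1+\frac d{3m}\Big). \tag{8}
$$

*Upper estimate.* Let $P$ satisfy (1), and put $\Delta=1+\varepsilon$. Denote the columns of $P$ by $p_\alpha$, the rows of $P^{-1}$ by $p_\alpha^*$, and the entries of $\Lambda$ by $\lambda_\alpha$. With $\|v\|_H^2=v^\top Hv$ and $\|v\|_K^2=v^\top Kv$, (1) gives
$$
\|p_\alpha\|_H^2\le\Delta,\qquad \|p_\alpha\|_K^2\le\Delta\lambda_\alpha,\qquad
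|p_\alpha^*v|^2\le\Delta\min\{\|v\|_H^2,\ \|v\|_K^2/\lambda_\alpha\}. \tag{9}
$$
Let $x_\alpha^{(j)}$ be the vector of the differences of $p_\alpha$ in class $j$. Since $\|\Sigma_jy\|_H=2^{-j}\|y\|$ and $\|\Sigma_jy\|_K=2^j\|y\|$, we get
$$
\|x_\alpha^{(j)}\|\le\sqrt\Delta\,\min\{2^j,\,2^{-j}\lambda_\alpha^{1/2}\},\qquad
\|p_\alpha^*\Sigma_j\|\le\sqrt\Delta\,\min\{2^{-j},\,2^j\lambda_\alpha^{-1/2}\}.
$$
The inequality $\sum_{j\in\mathbb Z}\min\{a2^j,b2^{-j}\}\le4\sqrt{ab}$ now yields
$$
\sum_j\|x_\alpha^{(j)}\|\le4\sqrt\Delta\,\lambda_\alpha^{1/4},\qquad
\sum_j\|p_\alpha^*\Sigma_j\|\le4\sqrt\Delta\,\lambda_\alpha^{-1/4}. \tag{10}
$$

Suppose that $p_\alpha$ has $\nu_\alpha$ non-zero entries. Starting from the nearest zero on the left, we can write each of them as a sum of at most $\nu_\alpha$ consecutive differences. At most $1+\nu_\alpha/m$ of these differences belong to any one class. By the Cauchy–Schwarz inequality,
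$$
\|p_\alpha\|\le\sqrt{\nu_\alpha(1+\nu_\alpha/m)}\,\sum_j\|x_\alpha^{(j)}\| . \tag{11}
$$
Since $\Sigma_j=\sum_\alpha p_\alpha(p_\alpha^*\Sigma_j)$, we obtain from (10) and (11) that
$$
\sum_j\|\Sigma_j\|_{\rm tr}\le16\Delta\sum_\alpha\big(\sqrt{\nu_\alpha}+\nu_\alpha/\sqrt m\big)\le16\Delta\,d\sqrt m\,(\sqrt t+t),
$$
where $t$ is defined by $\sum\nu_\alpha=dmt$.

Comparison with (8) gives $\sqrt t+t\ge c\Delta^{-1}\log(1+d/m)$. Since $d/m\ge2$, it follows that $t\ge c'\Delta^{-2}\log(1+d/m)$. Finally, $m\log_2(1+d/m)\ge\Phi/5$. ∎

**Proof of Proposition 7.** A diagonal change of coordinates preserves bands and zero patterns, so we may prescribe $D$. Put $n=\lfloor d/2\rfloor$ and $m=\lceil\log_2n\rceil\le n/2$. Name the coordinates $x_1,v_1,\dots,x_n,v_n$. If $d$ is odd, the last coordinate is decoupled and has coefficient $1$ in both $D$ and $K$.

Use the classes of the previous proof on $\{1,\dots,n\}$. Put $v_0=0$, $z_i=v_i-v_{i-1}-x_i$ and $\omega=4^{-m}n^{-2}$. Define $D$ and $K$ by the forms
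$$
\sum_i4^{-j(i)}x_i^2+\omega\|v\|^2,\qquad \sum_i4^{j(i)}x_i^2+n^2\omega^{-1}\|z\|^2 .
$$
Then $K$ is $2$-banded and positive definite. For any vector $p$ with these coordinates,
$$
\|v\|\le n(\|x\|+\|z\|),\qquad \|z\|\le2\|v\|+\|x\|\le3\omega^{-1/2}\|p\|_D . \tag{12}
$$
It follows that $D\preceq K\preceq10\cdot16^mn^6D\preceq d^{10}D$. This gives the condition number.

An $\varepsilon$-diagonalizer of $(H,K)$ satisfies (9) with $D$ in place of $H$ and with $\Delta=\mu(1+\varepsilon)$. We repeat the previous proof with two changes.

First, let $\widehat\Sigma_jy$ be the vector whose $x$-part is $y$, placed in class $j$, and whose $v$-part is $\Sigma_jy$. It has $z=0$. Its $K$-norm is $2^j\|y\|$, and its $D$-norm is at most $\sqrt2\,2^{-j}\|y\|$. So (10) holds up to an absolute factor, with $\widehat\Sigma_j$ in place of $\Sigma_j$ and with $x_\alpha^{(j)}$ denoting the $x$-coordinates of $p_\alpha$ in class $j$.

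Second, the differences of the $v$-part of $p_\alpha$ are now $x_i+z_i$. The $z_i$ contribute at most $\sqrt n\|z\|$ to any sum of differences. Multiplying the second bound in (12) by $\|z\|\le\omega^{1/2}n^{-1}\|p_\alpha\|_K$ gives
$$
n\|z\|^2\le3\Delta\lambda_\alpha^{1/2}.
$$
So the $v$-part of $p_\alpha$ has norm at most $6\sqrt{\nu_\alpha(1+\nu_\alpha/m)}\,\sqrt\Delta\,\lambda_\alpha^{1/4}$.

Take the $v$-part of the identity $\widehat\Sigma_j=\sum_\alpha p_\alpha(p_\alpha^*\widehat\Sigma_j)$, and use (8) with $n$ in place of $d$. As before, $\sum\nu_\alpha\ge c\Delta^{-2}dm\log(1+n/m)$, which is the required bound. ∎

**Proof of Corollary 1.** Both Gram matrices are $k$-banded. The zero boundary conditions give $\|f\|_{L_2}\le\|f^{(r)}\|_{L_2}$. Markov's inequality on each knot interval gives $\|f^{(r)}\|_{L_2}\le C_kd^{ar}\|f\|_{L_2}$. So the pair is positive definite, with condition number at most $C_k^2d^{(4+2r)a}$. Hence $\Phi=O(\log^2d)$. Apply Proposition 5 and the bound on the total support in Section 2.1. ∎
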